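\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Gibbs State in Individual Eigenstates of a Small System with Random Matrix Coupling to a Finite Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-level system $S$ is coupled, with strength $\lambda$, to an $N$-level reservoir by tensor products of fixed matrices with independent GUE matrices. For a reservoir having the density of states of $J$ independent parts, Lebowitz and Pastur derived the Gibbs state of $S$ from the microcanonical ensemble by letting first $N$ and then $J$ tend to infinity. We prove a finite $N$ estimate, for reservoirs with a locally regular spectrum, which contains their result and applies also to individual eigenstates. Suppose that $N=e^{s_0J+o(J)}$, that the levels are quantiles or independent samples of the above density, that the parts satisfy mild integrability conditions, and that $\lambda$ is fixed. If $S$ has no nontrivial conserved observable, then with high probability every eigenstate in a compact range of positive temperatures with entropy per part above $s_0/2$ reduces to the Gibbs state, up to an error $O(1/J)$. For independent levels this threshold is sharp: at positive entropies below it, most eigenstates reduce to nearly pure states. The results extend to $\lambda=O(\sqrt J)$, with an explicit correction of order $\lambda^2/J$ to the Hamiltonian of $S$.
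\end{abstract}

\section{Introduction}

A small quantum system $S$ in equilibrium with a reservoir $R$ is usually assigned the density matrix
\begin{equation}\label{gibbs}
e^{-\beta H_S}/\Tr e^{-\beta H_S}.
\end{equation}
A derivation of (\ref{gibbs}) from the Hamiltonian $H$ of the isolated composite $S\cup R$ meets two difficulties. The first is that the interaction energy need not be small compared with $H_S$, so that in general $H_S$ must be replaced by a Hamiltonian of mean force \cite{Ja}. The second is the choice of a state for the composite. One may take the microcanonical ensemble of an energy interval $\Delta$, or one normalized eigenvector $\Psi$ of $H$. The corresponding states of $S$ are
\begin{equation}\label{states}
\rho_\Delta=\frac{\Tr_R\chi_\Delta(H)}{\Tr\chi_\Delta(H)},\qquad \rho_\Psi=\Tr_R|\Psi\rangle\langle\Psi| .
\end{equation}
The first is an average of matrices of the second kind. That each $\rho_\Psi$ is already thermal is the eigenstate thermalization hypothesis of Deutsch and Srednicki \cite{De,Sr}.

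Lebowitz and Pastur \cite{LP}, extending the two-level analysis of \cite{LP04,LLP}, studied the interaction $\Sigma\otimes W$, where $\Sigma$ is a fixed $n\times n$ matrix and $W$ is an $N\times N$ Gaussian matrix. They took the limiting density of states of $R$ to be a $J$-fold convolution, and proved that $\rho_\Delta$ tends to (\ref{gibbs}) when first $N\to\infty$, then $|\Delta|\to0$, and finally $J\to\infty$. In this order of limits $N$ exceeds every function of $J$. For a body made of $J$ finite parts, however, $N$ is only exponential in $J$, while the fraction of its levels near an energy of finite temperature is exponentially small. The two limits therefore compete.

In this paper we keep $N$ finite and treat both states in (\ref{states}). The relevant parameter is
\[
K=N\lambda^2\nu^2,
\]
where $\lambda$ is the coupling constant and $\nu$ is the normalized density of levels of $R$ at the given energy. If the spectrum of $R$ is locally regular and $K$ is large enough, then $\rho_\Delta$ is close to a Gibbs state even for very thin shells. If, in addition, no nontrivial observable of $S$ is conserved, then so is every $\rho_\Psi$. For the density of states of \cite{LP}, with $N$ exponential in $J$ and $\lambda$ fixed, $K$ is exponentially large when the entropy exceeds $\frac12\log N$. For independent levels we show that most eigenstates of smaller positive entropy are nearly product states. We also allow $\lambda$ to grow like $\sqrt J$, and find the Hamiltonian of mean force which appears on this scale.

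Eigenstate thermalization was proved for Wigner matrices in \cite{CES,CEH1} and for Wigner-type matrices in \cite{RE}. The closest result known to us is that of Cipolloni, Erd\H os and Henheik \cite{CEH2}, which follows the work \cite{Be,SW} on the Rosenzweig--Porter model. It concerns $H_0+\lambda W$, where $H_0$ is arbitrary and $W$ is a Wigner matrix on the whole Hilbert space. It covers non-Gaussian entries and off-diagonal matrix elements, which we do not discuss, and both the scale $K^{-1/2}$ and a mobility edge appear there. It does not cover $\Sigma\otimes W$, whose blocks are all multiples of one random matrix, and for which thermalization can be false. For Kronecker random matrices there are local laws \cite{AEKN,KN}, but the flatness condition used in \cite{KN} fails for $\Sigma\otimes W$ when $n\ge2$. A transition between equidistributed and localized eigenvectors for independent Wigner blocks with a deterministic coupling is proved in \cite{SYY}. For physical arguments on thermalization by a finite bath, including the comparison of matrix elements with the level spacing, see \cite{CC,DH,HHTG}.

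We use the random characteristics of von Soosten and Warzel \cite{SW}, here with a matrix spectral parameter, and we bound eigenvector overlaps by a trace of two resolvents as in \cite{CES,CEH1}. Flatness is replaced by two deterministic estimates, Lemmas \ref{obs} and \ref{gap}, which allow even a $\Sigma$ of rank one.

Section 2 describes the model and Section 3 states the results. The finite $N$ estimate is proved in Sections 4 and 5 and applied to macroscopic reservoirs in Section 6. Section 7 treats low entropies. Two standard facts are proved in the Appendix.

\section{Model}

Let $H_S,\Sigma_1,\dots,\Sigma_r$ be fixed hermitian $n\times n$ matrices. Let $H_R$ be a hermitian $N\times N$ matrix with eigenvalues $E_j$, and put $\mu_N=N^{-1}\sum_j\delta_{E_j}$. Let $W_1,\dots,W_r$ be independent GUE matrices, with density proportional to $\exp\{-N\Tr W^2/2\}$. For $\lambda>0$ we set
\begin{equation}\label{ham}
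H=H_S\otimes\mathbf 1+\mathbf 1\otimes H_R+V,\qquad V=\lambda\sum_{a=1}^r\Sigma_a\otimes W_a .
\end{equation}
The model of \cite{LP} is the case $r=\lambda=1$. When $H_R$ is random, it is independent of the $W_a$. By unitary invariance we may take it diagonal. We omit identity factors in tensor products and write
\[
\av T=N^{-1}\Tr_RT,\qquad \Gamma(X)=\sum_a\Sigma_aX\Sigma_a,\qquad Q=\sum_a\Sigma_a^2 .
\]
The operator and Hilbert--Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_2$. We call the coupling \emph{irreducible} if only scalar matrices commute with $H_S$ and all the $\Sigma_a$. The Gibbs states that will occur are
\begin{equation}\label{mf}
\rho_{\beta,\kappa}=e^{-\beta H_\kappa}/\Tr e^{-\beta H_\kappa},\qquad H_\kappa=H_S-\kappa Q .
\end{equation}

We now state the condition on the reservoir. Fix $b\ge1$ and put $w=3+\|H_S\|+(b+1)\|Q\|$. For a number $\nu>0$ let
\begin{equation}\label{par}
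\gamma=\lambda^2\nu,\qquad K=N\nu\gamma,\qquad L=1+\lambda+\log N .
\end{equation}
The reservoir is \emph{$\delta$-regular at the energy $E$}, with parameters $\nu,\ell>0$ and $\beta,\kappa\in[-b,b]$, if the following hold.

\medskip
\noindent(R1) For every interval $I\subset[E-w,E+w]$ with $|I|\ge\ell$,
\[
\Big|\mu_N(I)-\nu\int_Ie^{\beta(x-E)}dx\Big|\le\delta\nu|I| .
\]
(R2) The remaining levels satisfy
\[
\lambda^2\int_{|x-E|>w}\frac{\mu_N(dx)}{(x-E)^2}\le\delta,\qquad
\Big|\lambda^2\int_{|x-E|>w}\frac{\mu_N(dx)}{x-E}-\kappa\Big|\le\delta .
\]
(R3) $\ell\le\delta\gamma$ and $\gamma\le\delta^2$.

\medskip
Condition (R1) says that $R$ has inverse temperature $\beta$ at the energy $E$. Condition (R2) says that distant levels shift the energies of $S$ but carry little weight. Up to a constant factor, $\gamma$ is the level width given by the golden rule, and $K$ is the number of levels within this width.

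Our main example is the \emph{macroscopic reservoir} with density of states $\nu_J=q^{*J}$, as in \cite{LP}. Here $q$ is a probability density with mean $\bar\eps$ and finite variance, such that for some $\zeta\in(0,1]$ and all $\beta>0$
\begin{equation}\label{q}
\psi(\beta):=\int e^{-\beta x}q(x)dx<\infty,\qquad \int\big(e^{-\beta x}q(x)\big)^{1+\zeta}dx<\infty .
\end{equation}
The decreasing function $-\psi'/\psi$ maps $(0,\infty)$ onto an interval $(\eps_{\min},\bar\eps)$. We denote its inverse by $\beta(\eps)$ and put
\[
s(\eps)=\eps\beta(\eps)+\log\psi(\beta(\eps))<0,
\]
so that $s'=\beta$. The levels $E_j$ are either the quantiles of $\nu_J$, that is $\int_{-\infty}^{E_j}\nu_J=(j-\frac12)/N$, or independent random variables with density $\nu_J$. We let $N$ and $\lambda$ depend on $J\to\infty$ in such a way that
\begin{equation}\label{scal}
J^{-1}\log N\to s_0\in(0,\infty),\qquad J^{-1}\log\lambda\to-\alpha\in(-\infty,0],\qquad \lambda^2=O(J).
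\end{equation}
For instance, $N=d^J$ and a fixed $\lambda$ give $s_0=\log d$ and $\alpha=0$. The entropy per part is $\mathcal S(\eps)=s_0+s(\eps)$. With $\nu=\nu_J(J\eps)$, formula (\ref{saddle}) below gives
\begin{equation}\label{Kexp}
J^{-1}\log K\to2\mathcal S(\eps)-s_0-2\alpha .
\end{equation}

\section{Results}

The first result involves no limit.

\medskip
\noindent\textbf{I.} {\itshape There are $C,\delta_0>0$, depending only on $H_S$, the $\Sigma_a$ and $b$, with the following property. Let a non-random reservoir be $\delta$-regular at $E$, with $\delta\le\delta_0$ and $K\ge L^{32}\delta^{-3}$. Then with probability at least $1-N^{-10}$:

\emph{(i)} for every interval $\Delta\subset[E-1,E+1]$ with $|\Delta|\ge\max\{\ell,L^{12}/(\delta^2N\nu)\}$,
\begin{equation}\label{micro}
\Big\|\av{\chi_\Delta(H)}-\nu e^{-\beta H_\kappa}\int_\Delta e^{\beta(x-E)}dx\Big\|\le C\delta\nu|\Delta|,
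\qquad \|\rho_\Delta-\rho_{\beta,\kappa}\|\le C\delta ;
\end{equation}

\emph{(ii)} if the coupling is irreducible, then every normalized eigenvector $\Psi$ of $H$ with eigenvalue $E_\Psi\in[E-1,E+1]$ satisfies
\begin{equation}\label{eth}
\|\rho_\Psi-\rho_{\beta,\kappa}\|\le C\delta,\qquad \|\rho_\Psi-\widehat\rho(E_\Psi)\|\le L^{16}K^{-1/2},
\end{equation}
where $\widehat\rho$ is a non-random matrix function.}

\medskip
\noindent\textbf{Remark.} Irreducibility is necessary in (ii). Without it, $H$ commutes with a nontrivial projection of $S$. It then has an eigenbasis in which every $\rho_\Psi$ is singular, whereas $\rho_{\beta,\kappa}$ is bounded below by a positive constant.

\medskip
\noindent\textbf{Remark.} Part (i) contains the Gibbs limit of \cite[Result III]{LP}. Let $\lambda=1$, fix a large $J$, and let $\mu_N$ converge weakly to $\nu_J$. By Section 6 the hypotheses hold at $E=J\eps$ for all large $N$, with $\delta=O(1/J)$, $\kappa=0$ and any fixed $\ell\le\delta\gamma$. The variance of $q$ is not needed for this. The Borel--Cantelli lemma then gives the iterated limit of \cite{LP}, with the rate $O(1/J)$.

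\medskip
We turn to the joint limit (\ref{scal}). Put
\begin{equation}\label{rhoJ}
\rho_J(\eps)=\rho_{\beta(\eps),\kappa_J(\eps)},\qquad \kappa_J(\eps)=\frac{\lambda^2}{J(\bar\eps-\eps)} .
\end{equation}
In Results II--IV the constants $C,c>0$ do not depend on $J$.

\medskip
\noindent\textbf{II.} {\itshape Consider the macroscopic reservoir, with either choice of levels. Let $\mathcal E\subset(\eps_{\min},\bar\eps)$ be a compact interval on which
\begin{equation}\label{above}
\mathcal S(\eps)>s_0/2+\alpha .
\end{equation}
Then with probability at least $1-Ce^{-cJ}$, simultaneously for all $\eps\in\mathcal E$:

\emph{(i)} $\|\rho_\Delta-\rho_J(\eps)\|\le C/J$ for every interval $\Delta\ni J\eps$ such that
\[
J^{15}/(N\nu_J(J\eps))\le|\Delta|\le1/2;
\]

\emph{(ii)} if the coupling is irreducible, then $\|\rho_\Psi-\rho_J(\eps)\|\le C/J$ for every normalized eigenvector with eigenvalue $J\eps$.}

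\medskip
The thinnest shells in (i) contain only polynomially many levels. For bounded $\lambda$ one can replace $\rho_J(\eps)$ by (\ref{gibbs}) without changing the order of the error. If $Q$ is not scalar, then $\rho_J(\eps)$ tends to (\ref{gibbs}) if and only if $\lambda=o(\sqrt J)$. So the independence of the coupling strength found in \cite{LP} ends, in general, at $\lambda$ of order $\sqrt J$.

The next result shows that the threshold in (\ref{above}) cannot be lowered for eigenstates.

\medskip
\noindent\textbf{III.} {\itshape Consider the macroscopic reservoir with independent levels. Let $\eps\in(\eps_{\min},\bar\eps)$ satisfy
\[
0<\mathcal S(\eps)<s_0/2+\alpha .
\]
Then, with probability at least $1-Ce^{-cJ}$, the following holds for any orthonormal eigenbasis of $H$. There are exponentially many basis vectors with $|E_\Psi-J\eps|\le J^{2/3}$, and all but a fraction $e^{-cJ}$ of them satisfy}
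\begin{equation}\label{pure}
\|\rho_\Psi\|\ge1-J^{-1/4}.
\end{equation}

For $n\ge2$, such nearly pure states stay at a positive distance from $\rho_J(\eps)$.

Finally, Result I applies at high temperature to a reservoir which is an actual tensor product of $J$ parts.

\medskip
\noindent\textbf{IV.} {\itshape Let $R$ consist of $J$ spins, with the $N=2^J$ levels $\sum_ih_in_i$, $n_i\in\{0,1\}$, where the $h_i$ are independent and uniform on $[1,2]$. Let $\lambda$ satisfy (\ref{scal}) with $\alpha=0$. There is $\beta_0>0$ such that, for each fixed $\beta\in(0,\beta_0)$, the hypotheses of Result I hold with probability at least $1-Ce^{-cJ}$ for}
\[
E=\sum_i\frac{h_i}{1+e^{\beta h_i}},\qquad \kappa=\frac{\lambda^2}{\frac12\sum_ih_i-E},\qquad \delta=CJ^{-1/2},
\]
{\itshape and an exponentially small $\ell$.}

\medskip
We do not treat non-Gaussian $W_a$, couplings $\lambda\gg\sqrt J$, the threshold itself, or $\rho_\Delta$ below the threshold.

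\section{Self-Consistent Equation and Gibbs Distribution}

In this section and the next we work under the hypotheses of Result I, and we shift $H_R$ so that $E=0$. The constants $C,c$, and those implied by $O(\cdot)$, depend only on $H_S$, the $\Sigma_a$ and $b$. We take $\delta_0$ as small as needed. Condition (R1) gives $\nu\le C$. Hence
\[
\delta^{-1}\le K\le N,\qquad \nu\ge1/N,
\]
and $N$ and $L$ exceed any given constant.

Until the last paragraph of Section 5 we assume that \emph{the coupling is irreducible and $Q\ne0$}. Let $\Pi$ be the orthogonal projection onto $\ker Q=\bigcap_a\ker\Sigma_a$. The interaction does not act on this subspace. The first lemma, a form of the Hautus test of control theory \cite{Ha}, shows that this costs little.

\begin{lemma}\label{obs}
Let $D$ be $H_R$ or a real number, let $|z|\le3$, and let $T=D+H_S-z+U$, where $U\Pi=\Pi U=0$. Suppose that $-\Im T>0$ and $-\Im T\ge h(1-\Pi)$ with $h>0$. Then $G=T^{-1}$ satisfies
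\[
G^*G+GG^*\le C(1+\|U\|)^2(1+h^{-1}\Im G).
\]
\end{lemma}

\begin{proof}
An eigenvector of $H_S$ in $\ker Q$ would span a subspace invariant under $H_S$ and all the $\Sigma_a$. This would force $n=1$ and $Q=0$. So there is no such eigenvector, and by compactness
\[
\|(x+H_S-z)v\|\ge c(1+|x|)\|v\|,\qquad v\in\ker Q,\quad x\in\mathbb R .
\]
Therefore, for any vector $\phi$,
\[
c\|\Pi\phi\|\le\|(1+|D|)^{-1}T\Pi\phi\|\le\|T\phi\|+C(1+\|U\|)\|(1-\Pi)\phi\| .
\]
We have $\Im G=G^*(-\Im T)G=G(-\Im T)G^*$. For $\phi=G\phi_0$ this gives $h\|(1-\Pi)\phi\|^2\le(\phi_0,\Im G\,\phi_0)$, and the bound for $G^*G$ follows. The same argument with $T^*$ bounds $GG^*$.
\end{proof}

Fix $z=y+i\eta$ with $|y|\le2$ and $0<\eta\le\delta\gamma$. For an $n\times n$ matrix $f$ with $\Im f>0$ put
\[
\omega=z-H_S+\lambda^2\Gamma(f)=\Omega+iY,\qquad p=e^{\beta\Omega},
\]
where $\Omega$ and $Y$ are hermitian, and let $M(x)=(x-\omega)^{-1}$ and $M=(H_R-\omega)^{-1}$. For any operator we write $T^+=T$ and $T^-=T^*$. The equation $f=\av M$ is the finite $N$ form of the basic equation of \cite{LP}.

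\begin{lemma}\label{dyson}
The equation $f=\av M$ has a solution $f=f(z)$ such that
\begin{equation}\label{fas}
\lambda^2f=\kappa+O(\delta),\quad \Omega=y-H_\kappa+O(\delta),\quad \Im f=\pi\nu\,(p+O(\delta)).
\end{equation}
Moreover, for all signs $\sigma,\tau$ and all $n\times n$ matrices $\xi$,
\begin{equation}\label{key}
\lambda^2\av{M^\sigma\xi M^\tau}=\gamma p\int M^\sigma(x)\xi M^\tau(x)dx+O(\delta\|\xi\|),
\qquad \gamma\int\|M(x)\|^2dx\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $C_1=2\pi e^{bw}$, and let $\mathcal F$ be the compact convex set of all $f$ with
\[
\|\lambda^2\Re f-\kappa\|\le1,\qquad \nu/C_1\le\Im f\le C_1\nu .
\]
We first prove (\ref{key}) for every $f\in\mathcal F$. For such $f$ we have $\|\Omega\|\le w-1$ and $c\gamma(1-\Pi)\le Y\le C\gamma$. Lemma \ref{obs} gives $\|M(x)\|\le C/\gamma$. Let $d(x)$ be the distance from $x$ to the spectrum of $\Omega$. Expanding in $Y$ when $d(x)\ge2\|Y\|$, we get
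\begin{equation}\label{Mb}
\|M(x)\|\le C/(\gamma+d(x)),\qquad x\in\mathbb R .
\end{equation}
This proves the second part of (\ref{key}).

Let $\|\xi\|=1$ and $F(x)=M^\sigma(x)\xi M^\tau(x)$. For $|x|>w$ we have $\|F(x)\|\le C/x^2$. By (R2) and (R3), this region contributes $O(\delta)$ to both sides of (\ref{key}). Divide $[-w,w]$ into intervals with lengths between $\delta\gamma$ and $2\delta\gamma$. Since $M'=-M^2$, the oscillation of $F$ on the interval containing $x$ is at most $C\delta(\gamma+d(x))^{-2}$. Thus (R1) gives
\[
\lambda^2\int_{[-w,w]}F\,d\mu_N=\gamma\int_{-w}^we^{\beta x}F(x)dx+O(\delta).
\]
The matrices $(x-\Omega)M^\pm(x)=1\pm iYM^\pm(x)$ are bounded. Hence so are the matrices $(e^{\beta x}-p)M^\pm(x)$ for $|x|\le w$. By (\ref{Mb}), replacing $e^{\beta x}$ by $p$ costs $O(\gamma\log(1/\gamma))=O(\delta)$. This proves (\ref{key}).

We have $\Im M(x)=M(x)YM^*(x)$. Also $\mathrm{p.v.}\int M(x)dx=i\pi$, because the spectrum of $\omega$ lies in the upper half-plane. So (\ref{key}) with $\xi=Y$ gives
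\[
\Im\av M=\pi\nu\,(p+O(\delta)).
\]
By (R1) and (\ref{Mb}), the interval $[-w,w]$ contributes $O(\gamma\log(1/\gamma))$ to $\lambda^2\av M$. Outside it $M(x)=x^{-1}+O(x^{-2})$, and (R2) gives $\lambda^2\av M=\kappa+O(\delta)$. For small $\delta$ the continuous map $f\mapsto\av M$ therefore sends $\mathcal F$ into itself. Brouwer's theorem provides a fixed point, and it satisfies (\ref{fas}).
\end{proof}

We fix one such solution for each $z$; uniqueness is not needed. By (\ref{fas}),
\begin{equation}\label{rhoz}
\rho(z):=\frac{\Im f(z)}{\Tr\Im f(z)}=\rho_{\beta,\kappa}+O(\delta).
\end{equation}
To reach individual eigenvectors we also need the linear maps
\[
\cT^{\sigma\tau}\xi=\lambda^2\Gamma(\av{M^\sigma\xi M^\tau}).
\]
The proof of the next lemma adapts the commutant criterion for ergodicity of a quantum Markov semigroup (cf.\ \cite{Fr}).

\begin{lemma}\label{gap}
Let $A=A^*$, $\|A\|\le1$ and $\Tr\rho(z)A=0$. For each pair $\sigma,\tau$ there is a matrix $\xi$ with
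\begin{equation}\label{xi}
\|\xi\|\le C,\qquad \|\xi-\cT^{\sigma\tau}\xi-A\|\le C\eta/\gamma .
\end{equation}
\end{lemma}

\begin{proof}
If $\sigma=\tau$, the first integral in (\ref{key}) vanishes by Cauchy's theorem. Then $\|\cT^{\sigma\sigma}\|\le C\delta$, and we take $\xi=(1-\cT^{\sigma\sigma})^{-1}A$.

Let now $\cT=\cT^{+-}$. For hermitian $\xi$ put
\[
u=u(\xi)=\gamma\int M(x)\xi M^*(x)dx,\qquad v=p^{1/2}up^{1/2}.
\]
Since $u(Y)=\pi\gamma$, the condition $\Tr u(\xi)=0$ defines a hyperplane $\mathcal H$ in the real space of hermitian matrices. We claim that
\begin{equation}\label{coerc}
\|\xi-\cT\xi\|\ge c\|\xi\|,\qquad \xi\in\mathcal H .
\end{equation}

Take $\xi\in\mathcal H$ with $\|\xi\|=1$, so that $\|u\|\le C$. Integrating the identity $\omega M(x)\xi M^*(x)-M(x)\xi M^*(x)\omega^*=M(x)\xi-\xi M^*(x)$, we obtain
\begin{equation}\label{lyap}
[\Omega,u]+i(Yu+uY)=2\pi i\gamma\xi .
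\end{equation}
In particular $[\Omega,u]=O(\gamma)$, and hence $[p^{1/2},u]=O(\gamma)$. By (\ref{fas}) and (\ref{key}), we have $Y=\pi\gamma(\Gamma(p)+O(\delta))$ and $\cT\xi=\Gamma(v)+O(\delta)$. Thus
\[
\xi-\cT\xi=\frac{[\Omega,u]}{2\pi i\gamma}+\frac12\big(\Gamma(p)u+u\Gamma(p)\big)-\Gamma(v)+O(\delta).
\]
Multiply by $v$ and take the trace. Since $p$ commutes with $\Omega$, we have exactly $\Tr v[\Omega,u]=0$. In the other terms we may commute $p^{1/2}$ and $u$ at the cost $O(\gamma)$. The result is
\begin{align*}
\Tr v(\xi-\cT\xi)&=\sum_a\Tr\big(upu\Sigma_ap\Sigma_a-v\Sigma_av\Sigma_a\big)+O(\delta)\\
&=\frac12\sum_a\big\|p^{1/2}[\Sigma_a,u]p^{1/2}\big\|_2^2+O(\delta).
\end{align*}
As $p\ge c$, it follows that $\sum_a\|[\Sigma_a,u]\|^2\le C\|\xi-\cT\xi\|+C\delta$. The formula for $\Omega$ in (\ref{fas}) gives
\[
\|[H_S,u]\|\le\|[\Omega,u]\|+b\|[Q,u]\|+C\delta\le C\sum_a\|[\Sigma_a,u]\|+C\delta .
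\]
By irreducibility, $\|[H_S,u]\|+\sum_a\|[\Sigma_a,u]\|$ is a norm on traceless matrices. Hence $\|u\|^2\le C\|\xi-\cT\xi\|+C\delta$. On the other hand,
\[
1=\|\xi\|\le\|\xi-\cT\xi\|+C\|u\|+C\delta .
\]
For small $\delta$ these two inequalities imply (\ref{coerc}).

Next, $\lambda^2\Gamma(\Im f)=Y-\eta$ and $\av{M^*YM}=\Im f$. For any $\xi$, therefore,
\[
\Tr(\Im f\,\cT\xi)=\Tr\big((Y-\eta)\av{M\xi M^*}\big)=\Tr(\Im f\,\xi)-\eta\Tr\av{M\xi M^*}.
\]
By (\ref{key}) the last term is $O(\eta\nu\|\xi\|/\gamma)$. So the number $m(\xi)=\Tr\rho(z)(\xi-\cT\xi)$ is $O(\eta\|\xi\|/\gamma)$. The map $\xi\mapsto\xi-\cT\xi-m(\xi)$ sends $\mathcal H$ into $\{A=A^*:\Tr\rho(z)A=0\}$. It is bounded below, by (\ref{coerc}) and $\eta\le\delta\gamma$. Both spaces have dimension $n^2-1$, so the map is onto, and (\ref{xi}) follows.

For $\cT^{-+}$ we exchange $M$ and $M^*$. This changes only the sign of the commutator in (\ref{lyap}).
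\end{proof}

\section{Selfaveraging in Thin Shells and in Eigenstates}

We prove Result I by means of the following estimates for $G(z)=(H-z)^{-1}$.

\begin{proposition}\label{law}
Let $z=y+i\eta$, $|y|\le2$ and $L^{11}/(N\nu)\le\eta\le\delta\gamma$. Let $A$ be non-random and as in Lemma \ref{gap}. With probability at least $1-N^{-20}$,
\begin{equation}\label{laws}
\|\av{G(z)}-f(z)\|\le\frac{CL^7}{N\eta},\qquad
\Tr\big(\Im G(z)\,A\,\Im G(z)\,A\big)\le CL^9\frac{N\nu}{\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the flow.} Replace the $W_a$ by independent hermitian Brownian motions $W_a(t)$, $0\le t\le1$, with $W_a(0)=0$ and $W_a(1)=W_a$. Let $V_t$ be the corresponding interaction. Define $Z_t$ and $G_t$ by
\[
G_t=(H_R+V_t-Z_t)^{-1},\qquad \dot Z_t=-\lambda^2\Gamma(\av{G_t}),\qquad Z_0=\omega .
\]
This ordinary differential equation can be solved as long as $\Im Z_t$ stays bounded below by a positive number. It is convenient to measure energies in units of $\gamma$. Put
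\[
\cG_t=\gamma G_t,\quad P_t=\Im\cG_t,\quad \cV_t=V_t/\gamma,\quad \av T_K=K^{-1}\Tr_RT,\quad \theta_t=1-t+\eta/\gamma .
\]
Then $\av{\cG_0}_K=f/\nu$ and $L^{11}/K\le\theta_t\le2$. The It\^o rules are
\begin{equation}\label{ito}
d\cV\,T\,d\cV=\Gamma(\av T_K)dt,\qquad |\Tr(T\,d\cV)|^2\le CK^{-1}\|T\|_2^2\,dt .
\end{equation}
The equation for $Z_t$ cancels the It\^o correction, so that
\[
d\cG^\sigma=-\cG^\sigma d\cV\,\cG^\sigma .
\]

For each of the four pairs $\sigma,\tau$, take $\xi$ from Lemma \ref{gap}. Suppressing the signs in the notation, define $A_t$ and $X_t$ by the linear equation
\[
X_t=\av{\cG_t^\sigma A_t\cG_t^\tau}_K,\qquad \dot A_t=-\Gamma(X_t),\qquad A_0=\xi .
\]
Again the drift cancels:
\begin{equation}\label{dX}
dX_t=-\av{\cG^\sigma d\cV\,\cG^\sigma A_t\cG^\tau+\cG^\sigma A_t\cG^\tau d\cV\,\cG^\tau}_K .
\end{equation}
Also $X_0=\lambda^2\av{M^\sigma\xi M^\tau}=O(1)$ and $\Gamma(X_0)=\cT^{\sigma\tau}\xi$. Finally, put $\Phi_t=\Tr P_tAP_tA$.

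Let $t_*$ be the first time at which one of the inequalities
\begin{equation}\label{stop}
\begin{gathered}
\max_a\|W_a(t)\|<3,\qquad \|\av{\cG_t-\cG_0}_K\|<\frac{L^6}{K\theta_t},\\
\max_{\sigma,\tau}\|X_t-X_0\|<\frac{L^{10}}{K\theta_t^{3/2}},\qquad \Phi_t<L^9K
\end{gathered}
\end{equation}
fails, and let $t_*=1$ if there is no such time.

\emph{Step 2: bounds for $t\le t_*$.} We can write
\[
Z_t=z-H_S+(1-t)\lambda^2\Gamma(f)-\mathcal D_t,\qquad \mathcal D_t=\gamma\int_0^t\Gamma(\av{\cG_{t'}-\cG_0}_K)dt' .
\]
By (\ref{stop}),
\begin{equation}\label{Dt}
\|\mathcal D_t\|\le CL^7/(N\nu)\le\eta/2 .
\end{equation}
So $\Im Z_t\ge\eta/2$, and the flow exists up to $t_*$. Moreover $\Im Z_t\ge c\gamma\theta_t(1-\Pi)$. The operator $U=V_t-(1-t)\lambda^2\Gamma(f)+\mathcal D_t$ satisfies $U\Pi=\Pi U=0$ and $\|U\|\le CL$. Lemma \ref{obs} therefore gives
\begin{equation}\label{ward}
\cG^*\cG+\cG\cG^*\le CL^2(\gamma^2+P/\theta_t).
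\end{equation}
By (\ref{fas}) and (\ref{stop}) we have $\Tr P\le CK$. Also $N\gamma^2=\lambda^2K\le L^2K$. Thus (\ref{ward}) yields
\begin{equation}\label{norms}
\|\cG\|\le CL^2/\theta_t,\qquad \|\cG\|_2^2\le CL^4K/\theta_t .
\end{equation}
The bound on $\Phi_t$ has not been used so far, and (\ref{norms}) shows that $\Phi_0\le CL^4K$. Using now $\Phi_t\le L^9K$ together with (\ref{ward}), we obtain
\begin{equation}\label{normsA}
\|\cG^\sigma AP^{1/2}\|_2^2\le CL^{11}K/\theta_t,\qquad \|\cG^\sigma A\cG^\tau\|_2^2\le CL^{13}K/\theta_t^2 .
\end{equation}

Next,
\[
A_t=(\xi-\cT^{\sigma\tau}\xi)+(1-t)\Gamma(X_0)-\int_0^t\Gamma(X_{t'}-X_0)dt' .
\]
Hence (\ref{xi}) and (\ref{stop}) give
\[
\|A_t-A\|\le C\theta_t+CL^{10}K^{-1}\theta_t^{-1/2}\le C\theta_t^{1/2}.
\]
By (\ref{norms}), this allows us to exchange $A$ and $A_t$ in (\ref{normsA}) and in $X_t$. We find
\begin{equation}\label{exch}
\|\cG^\sigma A_t\cG^\tau\|_2^2\le\frac{CL^{13}K}{\theta_t^2},\qquad
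\|\av{\cG^\sigma A\cG^\tau}_K\|\le CL^4\Big(1+\frac{L^{10}}{K\theta_t^{3/2}}\Big).
\end{equation}

\emph{Step 3: the flow is not stopped.} We use the following fact from the Appendix. Suppose that a continuous local martingale starts at zero and has quadratic variation at most $h(t)^2$, where $h(t)=h_0\theta_t^{-k}$ is non-random and $0\le k\le2$. Then it is bounded by $Lh(t)$ for all $t$, outside an event of probability $CLe^{-cL^2}$. All processes below are stopped at $t_*$.

An entry of $\av{\cG_t}_K$ has differential $-K^{-1}\Tr(\cG B\cG\,d\cV)$, where $B$ is an $n\times n$ matrix unit. By (\ref{ito}) and (\ref{norms}), its quadratic variation is at most $CL^8(K\theta_t)^{-2}$. Therefore
\[
\|\av{\cG_t-\cG_0}_K\|\le CL^5/(K\theta_t).
\]
In the same way, (\ref{dX}), (\ref{norms}) and (\ref{exch}) bound the quadratic variation of an entry of $X_t$ by $CL^{17}K^{-2}\theta_t^{-3}$. Therefore
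\[
\|X_t-X_0\|\le CL^{19/2}/(K\theta_t^{3/2}).
\]

It remains to consider
\[
d\Phi=2\Tr(dP\,APA)+\Tr(dP\,A\,dP\,A).
\]
The first term is a linear combination of the $\Tr(\cG^\sigma APA\cG^\sigma d\cV)$. By (\ref{normsA}), $\|\cG^\sigma APA\cG^\sigma\|_2\le CL^{11}K/\theta_t$. Its quadratic variation is thus at most $CL^{22}K/\theta_1\le CL^{11}K^2$, and its integral is at most $CL^{13/2}K$ in absolute value. The second term is a linear combination of the four expressions
\[
\Tr(\cG^\sigma d\cV\,\cG^\sigma A\cG^\tau d\cV\,\cG^\tau A)
=K\Tr\Big(\Gamma(\av{\cG^\sigma A\cG^\tau}_K)\av{\cG^\tau A\cG^\sigma}_K\Big)dt .
\]
By (\ref{exch}), its integral is at most $CL^8K(1+L^{20}(K\theta_1)^{-2})\le CL^8K$. Altogether $\Phi_t\le CL^8K$.

The first inequality in (\ref{stop}) holds for all $t\le1$ outside an event of probability $Ce^{-cN}$; see the Appendix. Since $L$ is large, with probability at least $1-N^{-20}$ all the inequalities (\ref{stop}) are still strict at $t_*$. By continuity, $t_*=1$ on this event.

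\emph{Step 4: return to $G(z)$.} We have $G_1=(H-z+\mathcal D_1)^{-1}$. By (\ref{Dt}),
\[
\|(H-z+\mathcal D_1)^*\phi\|\le\tfrac32\|(H-z)^*\phi\|
\]
for every $\phi$. Consequently
\[
\Im G_1\ge\tfrac12\eta\,G_1^*G_1\ge\tfrac29\eta\,G(z)^*G(z)=\tfrac29\Im G(z).
\]
The function $P\mapsto\Tr PAPA$ is increasing on positive matrices. So $\Phi_1\le L^9K$ gives the second bound in (\ref{laws}). The last display also shows that $\|G_1\|_2^2$ and $\|G(z)\|_2^2$ are at most $CN\nu/\eta$. The resolvent identity then gives
\[
\|\av{G_1-G(z)}\|\le C\|\mathcal D_1\|\nu/\eta\le CL^7/(N\eta).
\]
Finally, $\|\av{G_1}-f\|\le L^6/(N\eta)$ by (\ref{stop}).
\end{proof}

\emph{Proof of Result I (ii).} Take $\eta=L^{11}/(N\nu)$, which lies between $1/N$ and $\delta\gamma$. Let $y$ run over a grid of mesh at most $\eta$ in $[-1,1]$ with $O(N)$ points. Let $B$ run over a fixed basis of the hermitian $n\times n$ matrices, with $\|B\|\le1/2$. Apply the proposition to all these $z=y+i\eta$ and to $A=B-\Tr\rho(z)B$.

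If $y$ is the grid point nearest to $E_\Psi$, then $\Im G(z)\ge(2\eta)^{-1}|\Psi\rangle\langle\Psi|$. Hence
\[
|\Tr(\rho_\Psi-\rho(z))B|^2=|(\Psi,A\Psi)|^2\le C\eta^2L^9N\nu/\gamma=CL^{31}/K .
\]
This is the second bound in (\ref{eth}), with $\widehat\rho(E_\Psi)=\rho(z)$. The first follows from (\ref{rhoz}). An irreducible coupling with $Q=0$ has $n=1$, and then there is nothing to prove.

\emph{Proof of Result I (i).} Put $\eta_1=L^{11}/(\delta N\nu)$ and $\eta_2=\delta\gamma$, so that $\eta_1\le\delta\eta_2$. Apply the proposition with $A=0$ at $i\eta_2$, and on a grid of mesh $N^{-5}$ in $[-2,2]+i\eta_1$. Since $\|G'(z)\|\le N^2$ on this segment, (\ref{fas}) gives
\begin{equation}\label{line}
\pi^{-1}\Im\av{G(y+i\eta_1)}=\nu\big(e^{\beta(y-H_\kappa)}+O(\delta)\big),\qquad |y|\le2 .
\end{equation}
Let $m(dx)=N^{-1}\Tr\chi_{dx}(H)$. By (\ref{line}), every interval of length $\eta_1$ in $[-2,2]$ has $m$-measure at most $C\nu\eta_1$. The estimate at $i\eta_2$ gives $\int_{|x|>2}x^{-2}m(dx)\le C\nu/\eta_2$.

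The integral of the left side of (\ref{line}) over $\Delta$ equals $\av{\varphi(H)}$, where $\varphi$ is the convolution of $\chi_\Delta$ with the Poisson kernel of width $\eta_1$. We have
\[
|\varphi(x)-\chi_\Delta(x)|\le\frac{C\eta_1}{\eta_1+\operatorname{dist}(x,\partial\Delta)},
\]
and $\varphi(x)\le C\eta_1|\Delta|/x^2$ for $|x|>2$. Hence
\[
\|\av{\varphi(H)-\chi_\Delta(H)}\|\le C\nu\eta_1L+C\nu|\Delta|\eta_1/\eta_2\le C\delta\nu|\Delta| .
\]
This proves the first bound in (\ref{micro}) for an irreducible coupling with $Q\ne0$.

In general, decompose $\mathbb C^n$ into an orthogonal sum of minimal subspaces invariant under $H_S$ and the $\Sigma_a$. Both $H$ and $H_\kappa$ are block diagonal. The above proof applies, with the same $w$, to each block with $Q\ne0$. A block with $Q=0$ is one-dimensional. On it $H$ is a shift of $H_R$ by at most $\|H_S\|$, and the bound is (R1). Summing the blocks gives the first bound in (\ref{micro}), and dividing by the trace gives the second. We have used the proposition $O(N^5)$ times, so the total exceptional probability is at most $N^{-10}$. \qed

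\section{Macroscopic Reservoirs}

\emph{Proof of Result II.} Let $E=J\eps$, $\beta=\beta(\eps)$ and $\nu=\nu_J(E)$. The density $q_\beta(x)=e^{-\beta x}q(x)/\psi(\beta)$ has mean $\eps$ and a variance $v_\beta>0$. For $|x|\le w$ we have
\begin{equation}\label{saddle}
\nu_J(E+x)=e^{Js(\eps)+\beta x}q_\beta^{*J}(E+x)
=\frac{e^{Js(\eps)+\beta x}}{\sqrt{2\pi Jv_\beta}}\big(1+O(J^{-1})\big).
\end{equation}
The second equality is the Edgeworth expansion for densities \cite[Section XVI.2]{Fe}, which holds when the fourth moment is finite and a power of the Fourier transform is integrable. The term of order $J^{-1/2}$ in this expansion is odd in $x/\sqrt J$, and so contributes $O(J^{-1})$.

The estimate is uniform for $\beta$ in a compact subset of $(0,\infty)$, because the inputs of its Fourier proof are uniform. Indeed, the moments of $q_\beta$ and $1/v_\beta$ are bounded. The integral of $|\widehat q_\beta|^{1+1/\zeta}$ is bounded by (\ref{q}) and the Hausdorff--Young inequality. Finally, $|\widehat q_\beta(t)|$ is bounded away from $1$ for $|t|\ge t_0>0$, since the $q_\beta$ form a compact family of integrable functions.

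By (\ref{saddle}), the measure $\nu_J(x)dx$ satisfies (R1) on all scales, with $\delta=O(1/J)$. To check (R2), let $X$ have density $\nu_J$ and put $D=J(\bar\eps-\eps)$. Chernoff's bound gives $\mathbf P\{X-E<D/2\}\le e^{-cJ}$. On the complementary event $(X-E)^{-2}\le4/D^2$, and
\[
\frac1{X-E}=\frac1D-\frac{X-J\bar\eps}{D^2}+O\Big(\frac{(X-J\bar\eps)^2}{D^3}\Big).
\]
Since $X$ has variance $O(J)$, we obtain
\begin{equation}\label{far}
\int_{|x-E|>w}\frac{\nu_J(x)dx}{(x-E)^2}=O(J^{-2}),\qquad
\int_{|x-E|>w}\frac{\nu_J(x)dx}{x-E}=\frac1D+O(J^{-2}).
\end{equation}
As $\lambda^2=O(J)$, this is (R2) with $\kappa=\kappa_J(\eps)$ and $\delta=O(1/J)$.

Chernoff's bound alone shows that the second integral in (\ref{far}) is $O(1/J)$. Weak convergence to $\nu_J$ implies uniform convergence of distribution functions. These two facts justify the second Remark of Section 3.

We now pass to $\mu_N$ in the regime (\ref{scal}). Take $\ell=J^5/(N\nu)$. By (\ref{Kexp}) and (\ref{above}), $K$ is exponentially large, while $\gamma$ is exponentially small and $L=O(J)$. So (R3) and the inequality $K\ge L^{32}\delta^{-3}$ hold for large $J$, with $\delta=C/J$.

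For quantiles, the distribution functions of $\mu_N$ and $\nu_J$ differ by at most $1/N$. This gives (R1) and (R2).

For independent levels, divide $[E-w,E+w]$ into $O(N)$ cells of length comparable to $\ell/J$. The mean number of levels in a cell is of order $J^4$. By the binomial Chernoff bound, a relative deviation larger than $1/J$ has probability at most $2e^{-cJ^2}$. Every interval is a union of cells up to two end pieces, so (R1) follows. The integrands in (\ref{far}) are bounded by $1$. By Hoeffding's inequality, their empirical means are within $N^{-1/4}$ of their expectations, outside an event of probability $Ce^{-c\sqrt N}$. This gives (R2).

All these estimates are uniform on $\mathcal E$. Apply Result I, conditionally on $H_R$, at $O(J)$ energies forming a grid of mesh at most $1/2$ in $J\mathcal E$. The matrix $\rho_J(\eps)$ changes by $O(1/J)$ when $J\eps$ changes by $O(1)$, and Result II follows. \qed

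\medskip
\emph{Proof of Result IV.} Let $0<\beta\le1$, and put $\mathcal Z=\int e^{-\beta x}\mu_N(dx)$ and $\mu_\beta(dx)=\mathcal Z^{-1}e^{-\beta x}\mu_N(dx)$. Then $\mu_\beta$ is the law of $\sum_ih_in_i$ for independent $n_i$ with means $p_i=(1+e^{\beta h_i})^{-1}$. It has mean $E$ and a variance $v$ of order $J$. Its characteristic function satisfies
\[
|\varphi(t)|^2=\prod_i\big(1-2p_i(1-p_i)(1-\cos th_i)\big).
\]
For $|t|\le1$ this gives $|\varphi(t)|\le e^{-cJt^2}$. For $|t|\ge1$ we have $\mathbf E\cos th_i\le2\sin\frac12<1$. Hence $\mathbf E|\varphi(t)|\le e^{-4c_0J}$ for these $t$, with an absolute constant $c_0>0$.

Put $T=e^{2c_0J}$ and $\ell=e^{-c_0J}$. By Markov's inequality, $\int_{1\le|t|\le T}|\varphi|\le\ell$ with probability at least $1-2\ell$. On this event, Taylor expansion of $\log\varphi$ at zero gives
\[
g(x):=\frac1{2\pi}\int_{-T}^Te^{-itx}\varphi(t)dt=\frac{1+O(J^{-1/2})}{\sqrt{2\pi v}},\qquad |x-E|\le w .
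\]
The indicator of any interval $I$ has a majorant and a minorant whose Fourier transforms are supported in $[-T,T]$ and whose integrals differ from $|I|$ by $2\pi/T$. These are Selberg's functions \cite{Va}. Integrating them against $\mu_\beta$, we get
\[
\Big|\mu_\beta(I)-\int_Ig\Big|\le\frac CT\int_{-T}^T|\varphi|\le\frac{C}{T\sqrt J}.
\]
We apply this to intervals with lengths between $\ell$ and $2\ell$, undo the exponential weight, and sum. This proves (R1) with $\nu=\mathcal Ze^{\beta E}(2\pi v)^{-1/2}$ and $\delta=CJ^{-1/2}$.

The number $-\log(\mathcal Ze^{\beta E})$ is the sum of the relative entropies of $(p_i,1-p_i)$ with respect to $(\frac12,\frac12)$. It lies between two absolute positive multiples of $\beta^2J$. If $\beta_0$ is small, then (R3) holds for large $J$ and $K=2^J\lambda^2\nu^2$ is exponentially large. Finally, (R2) is proved as in (\ref{far}), with $D=\frac12\sum_ih_i-E\ge c\beta J$ and Hoeffding's inequality. \qed

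\section{Eigenstates of Low Entropy}

We prove Result III by spectral averaging, in the spirit of Simon and Wolff \cite{SiW}. Let $E=J\eps$ and $\nu=\nu_J(E)$. Now $N\nu$ is exponentially large and $K$ is exponentially small. By the uniformity in (\ref{saddle}),
\begin{equation}\label{flat}
\nu_J(x)=\nu e^{o(J)}\qquad\text{uniformly for }|x-E|\le3J^{3/4}.
\end{equation}
Let $m=N\nu e^{o(J)}$ be twice the mean number of levels in this interval. Let $\mathcal A$ be the event that all $\|W_a\|\le3$, that this interval contains at most $m$ levels, and that the number of levels within $\frac12J^{2/3}$ of $E$ is at least half its mean. Then $\mathbf P(\mathcal A)\ge1-Ce^{-cJ}$.

On $\mathcal A$ we have $\|H-H_R\|\le C\sqrt J$. By Weyl's inequality, $H$ has at least $N\nu e^{-o(J)}$ eigenvalues in $\Delta=[E-J^{2/3},E+J^{2/3}]$. Let $\pi_j$ be the rank $n$ projection onto the $j$th level of $R$. If $E_\Psi\in\Delta$, then $\|(H_R-E_\Psi)\Psi\|\le C\sqrt J$ implies, for large $J$,
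\begin{equation}\label{half}
\sum_{j:\,|E_j-E|\le J^{3/4}}\|\pi_j\Psi\|^2\ge1/2 .
\end{equation}

Fix $j$. Let $H^{(j)}$ be the compression of $H$ to the range of $1-\pi_j$, and let $B_j=(1-\pi_j)V\pi_j$. Then $H^{(j)}$, $B_j$ and $E_j$ are independent. Let $x_k$ be the eigenvalues of $H^{(j)}$ within $2J^{3/4}$ of $E$, with orthonormal eigenvectors $\phi_k$. On $\mathcal A$ there are at most $nm$ of them, again by Weyl's inequality. Put $d=\lambda/\sqrt N$ and
\[
F_j(x)=\sum_k\frac{\|B_j^*\phi_k\|^2}{(x_k-x)^2},\qquad
\mathcal B_j=\big\{x:\min_k|x-x_k|\le d\ \text{ or }\ F_j(x)>\tfrac12J^{-1/4}\big\}.
\]
If there are more than $nm$ points $x_k$, we set $\mathcal B_j=\emptyset$ instead. The set $\mathcal B_j$ does not depend on $E_j$.

Given $H^{(j)}$, the mean of $\|B_j^*\phi_k\|^2$ is at most $\|Q\|d^2$. The integral of $(x_k-x)^{-2}$ over $|x-x_k|>d$ is $2/d$. Markov's inequality for Lebesgue measure therefore gives
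\begin{equation}\label{bad}
\mathbf E|\mathcal B_j|\le CJ^{1/4}md=\sqrt K\,e^{o(J)} .
\end{equation}

Suppose that $\mathcal A$ holds and that $E_\Psi\in\Delta\setminus\mathcal B_j$. The eigenvalue equation gives
\[
(1-\pi_j)\Psi=-(H^{(j)}-E_\Psi)^{-1}B_j\pi_j\Psi .
\]
The eigenvalues of $H^{(j)}$ other than the $x_k$ are at distance at least $J^{3/4}$ from $\Delta$. Hence
\[
\|(1-\pi_j)\Psi\|^2\le F_j(E_\Psi)+\|V\|^2J^{-3/2}\le J^{-1/4}.
\]
Since $\|\rho_\Psi\|\ge\|\pi_j\Psi\|^2$, this implies (\ref{pure}).

Thus, on $\mathcal A$, a basis vector with $E_\Psi\in\Delta$ which violates (\ref{pure}) has $E_\Psi\in\mathcal B_j$ for every $j$. By (\ref{half}), the number of such vectors is at most
\[
\mathcal N=2\sum_j\mathbf 1\{|E_j-E|\le J^{3/4}\}\Tr\pi_j\chi_{\mathcal B_j}(H).
\]
In the $j$th term we integrate first over $E_j$, using (\ref{flat}) and the identity
\begin{equation}\label{sa}
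\int\Tr\pi_j\chi_{\mathcal B}(H)\,dE_j=n|\mathcal B|,
\end{equation}
which holds for any Borel set $\mathcal B$ (see the Appendix). With (\ref{bad}) this gives $\mathbf E\mathcal N\le N\nu\sqrt K\,e^{o(J)}$. By Markov's inequality, $\mathcal N\le N\nu K^{1/4}$ outside an event of exponentially small probability. As $\Delta$ contains at least $N\nu e^{-o(J)}$ eigenvalues, Result III follows. \qed

\section*{Appendix}

(i) \emph{Maximal inequalities used in Section 5.} A real continuous local martingale which starts at zero and has quadratic variation at most $h^2$ ever exceeds $x$ in absolute value with probability at most $2e^{-x^2/2h^2}$. Divide $[0,1]$ into $O(L)$ intervals, on each of which $\theta_t$ changes by a factor at most $2$. Apply this inequality to the real and imaginary parts, up to the right endpoint of each interval. This gives the bound stated in Step 3.

The process $\|W_a(t)\|$ is a submartingale. For large $N$ we have $\mathbf E\|W_a\|\le5/2$, and Gaussian concentration gives
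\[
\mathbf Ee^{xN(\|W_a\|-5/2)}\le e^{x^2N/2},\qquad x>0 .
\]
Doob's inequality with $x=1/2$ yields $\mathbf P\{\sup_{t\le1}\|W_a(t)\|\ge3\}\le e^{-N/8}$.

\medskip
\noindent(ii) \emph{Proof of (\ref{sa}).} Let $\Im z>0$. By the Schur complement formula, $\pi_j(H-z)^{-1}\pi_j=(E_j-\Theta(z))^{-1}$ on the range of $\pi_j$. Here $\Theta(z)$ does not depend on $E_j$, and $\Im\Theta(z)>0$. Hence
\[
\int\Im\Tr\pi_j(H-z)^{-1}\,dE_j=\pi n .
\]
The measure on the left of (\ref{sa}) therefore has the same Poisson integral as $n$ times Lebesgue measure, and the two measures coincide.

\end{document}
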